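\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newcommand{\rll}{\ensuremath{\mathrm{RLL}^{\bot}}}
\newcommand{\A}[1]{\mathbf{A}_{#1}}
\newcommand{\I}[1]{\mathbf{I}_{#1}}
\newcommand{\lo}{\multimap}
\newcommand{\e}{\mathbf{e}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\val}[1]{[\![#1]\!]}
\newcommand{\ov}{\overline}

\title{Readings of Syllogistics in Rudimentary Linear Logic,\\ and their Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Pagnan read the categorical propositions as formulas of intuitionistic
multiplicative linear logic. We ask how much more can be proved with other
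formulas. We construct a reading of De Morgan's eight forms that proves an
argument, with any number of premises and two distinct terms in its
conclusion, if and only if it is valid and both terms occur in the premises.
No sound reading that can discard premises proves more of these arguments, and
no sound reading at all proves every valid one. The construction applies to
any finite calculus, for conclusions whose terms are distinct and occur in the
premises, and for derivations that use each premise at most once. Hence every
set of moods, valid or not, is the set of moods proved by some reading. An
unconditional lower bound shows that the restriction on reusing premises
cannot be dropped.
\end{abstract}

\section{Introduction}
In this paper we ask how far the reading of syllogistics given by
Pagnan~\cite{P13} can be improved. There the four categorical propositions
become the formulas
\[S\lo P,\qquad S\lo(P\lo\bot),\qquad S\otimes P,\qquad S\otimes(P\lo\bot)\]
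of the rudimentary linear logic \rll. A syllogism is then valid exactly when
its translation is provable, existential import being supplied as a third
premise. A similar result is given for De Morgan's complemented terms.

We keep the logic and the format of this reading. Each form of proposition
gets one formula, the same as a premise and as a conclusion. Each premise is
written once, and $\bot$ is the only atom besides the terms. Only the formulas
are allowed to change.

Call an argument \emph{analytic} if every term of its conclusion occurs in its
premises. We show that a sound reading that can discard premises proves only
analytic arguments, and that no sound reading proves all valid arguments. We
then show that, for conclusions with distinct terms, the first bound is
attained: a single sound reading proves all the valid analytic arguments of
De Morgan's syllogistic. Their premises may be redundant or inconsistent, or
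may be needed several times. There is such a reading for each of the three
usual conventions on existential import.

This comes from a general construction. Every finite calculus has a sound
reading which proves the analytic arguments, with at least one premise and
distinct terms in the conclusion, that the calculus derives using each premise
at most once. In particular, each of the $2^{256}$ sets of traditional moods
is exactly the set of moods proved by some reading. If premises may be reused,
the statement fails, already for a finite set of first-figure moods over
suitable forms.

\subsection{Structure of the paper}
Sections~\ref{context} and~\ref{motivation} discuss earlier work and the
difficulty to be overcome. Section~\ref{prelim} fixes the definitions and the
models. Section~\ref{limit} proves the limit on all readings.
Section~\ref{import} gives a small reading that proves Aristotle's twenty-four
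moods without premises of import, with the fewest possible occurrences of
terms. Section~\ref{general} contains the general construction, which
section~\ref{demorgan} applies to De Morgan's syllogistic.
Section~\ref{reuse} proves the lower bound for reusable premises.

\section{Contextualization}\label{context}
Syllogistic as a deductive system with arbitrarily many premises was studied
by Corcoran~\cite{Cor} and Smiley~\cite{Smi}. The closest work to ours
is~\cite{P13}, which reports that Abrusci~\cite{Abr} used the same four
formulas in classical linear logic. Pagnan's diagrams also cover $n$-term
syllogisms~\cite{P10}. These works study one fixed representation. We know of
no earlier determination of what the class of all readings can achieve.

The requirement that a conclusion contain nothing absent from the premises is
due to Parry~\cite{Par}. We derive it from a classical fact: composing
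multiplicative proofs creates no closed loops, see Kelly and
Mac~Lane~\cite{KM}.

Several of our tools have relatives in categorial grammar. Making a formula
optional without additive connectives rests on the joins of Lambek~\cite{Lam}
and Pentus~\cite{Pen}. Safiullin~\cite{Saf} showed that one Lambek type per
letter suffices for every context-free language without the empty word.
Attaching a bounded stock of rewriting rules to each lexical entry is the
method of Pshenitsyn~\cite{Psh} and Moot~\cite{Moo}. Encodings of many atoms
by one were given by Kanovich~\cite{Kan} and M\'etayer~\cite{Met}. Our setting
differs from that of grammars in two ways. We have neither word order nor
first-order quantifiers to keep the terms apart. Moreover, there is no
separate goal formula: whatever is attached to a premise must be proved when
the same proposition is a conclusion.

\section{Motivation}\label{motivation}
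The results of~\cite{P13} leave room for improvement in two directions. First,
existential import is an axiom of the diagrammatic system $\mathrm{SYLL}^{+}$
used there, but it must be a premise in \rll, where $S\otimes S$ is not
provable. Second, the reading misses valid arguments with few premises. For
instance
\[\I{MM},\ \A{MN},\ \A{NS},\ \A{NP}\ \therefore\ \I{SP}\]
is valid and, without import, has no redundant premise. Its translation
contains the atom $M$ three times, so it is not provable. One would like to
use $\A{MN}$ twice. But if its formula is simply doubled, then conclusions of
the same form are doubled too.

Our way out is to attach to each occurrence of a term a stock of optional
formulas about that term alone. An inference hands some stocks to its
conclusion untouched. Deleting a middle term, the basic operation of Pagnan's
diagrams, frees other stocks, and these pay for the inference. This works
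whether or not the inference is valid. So the existence of a reading that
matches a table of moods says nothing about the table. What is special about
the reading of~\cite{P13} is its simplicity.

\section{Preliminaries on syllogistics and readings}\label{prelim}
\begin{definition}
The formulas of \rll\ are built by $\otimes$ and $\lo$ from countably many
atoms. One atom is $\bot$, which has no special rule, and the others are
called \emph{terms}. Antecedents are multisets. The axioms are $F\vdash F$ and
the rules are
\[\frac{\Gamma,F,G\vdash H}{\Gamma,F\otimes G\vdash H}\quad
\frac{\Gamma\vdash F\quad\Delta\vdash G}{\Gamma,\Delta\vdash F\otimes G}\quad
\frac{\Gamma\vdash F\quad\Delta,G\vdash H}{\Gamma,\Delta,F\lo G\vdash H}\quad
\frac{\Gamma,F\vdash G}{\Gamma\vdash F\lo G}\]
Cut is eliminable by the usual procedure~\cite{Gir}, and we use it freely.
\end{definition}

\begin{definition}
Let a finite set of \emph{forms} be given, each with an arity. A
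\emph{sentence} is an expression $R(T_1,\dots,T_l)$, with $R$ a form of arity
$l$ and the $T_j$ terms. It is \emph{proper} if the $T_j$ are distinct. An
\emph{argument} $\Gamma\therefore\gamma$ consists of a finite multiset of
sentences and a sentence. A \emph{substitution} is any map from terms to
terms.

A \emph{calculus} is a finite set of arguments, its \emph{rules}. A
\emph{derivation} is a finite tree of sentences in which each node is either
an \emph{assumption}, at a leaf, or follows from the nodes immediately above
it by a substitution instance of a rule. We write $\Gamma\Vdash\gamma$ if
$\gamma$ has a derivation whose assumptions all belong to $\Gamma$. We write
$\Gamma\Vdash_1\gamma$ if it has one whose assumptions form a submultiset of
$\Gamma$.
\end{definition}

\begin{definition}
A \emph{reading} assigns to each form of arity $l$ a formula whose atoms are
among $\bot$ and $l$ distinguished terms. The formula $\varphi^*$ of a sentence
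$\varphi$ is obtained by substituting the terms of $\varphi$ for these. The
reading \emph{proves} $\Gamma\therefore\gamma$ if $\Gamma^*\vdash\gamma^*$ is
provable in \rll. It \emph{admits weakening} if it proves
$\varphi,\psi\therefore\psi$ for all sentences $\varphi,\psi$.
\end{definition}

The arguments proved by a reading are closed under substitution and cut.

\begin{notation}
As in~\cite{P13}, $\A{SP}$ means ``each $S$ is $P$'', $\I{SP}$ means ``some
$S$ is $P$'', and a lower case letter indicates a complement. Complements
belong to the form, so $\A{Sp}$ is a binary form applied to $S,P$.
\emph{Aristotle's forms} are $\A{SP},\A{Sp},\I{SP},\I{Sp}$. \emph{De Morgan's
forms} are these and the four with $s$ in place of $S$.

Terms denote subsets of a non-empty universe. There are three
\emph{conventions on import}: no restriction; every term is non-empty; every
term and every complement is non-empty. Given a convention, an argument is
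\emph{valid} if it preserves truth, and a reading is \emph{sound} if it proves
only valid arguments.

A \emph{mood}, over any binary forms, is an argument
$\varphi_1,\varphi_2\therefore R(S,P)$ on three fixed distinct terms $S,M,P$,
where $\varphi_1$ has the terms $M,P$ and $\varphi_2$ has the terms $S,M$,
each in either order.
\end{notation}

We shall need many independent constants, and we build them from $\bot$.

\begin{definition}
Let $\bot^j$ be the $j$-fold tensor power of $\bot$. Put $\e=\bot\lo\bot$ and
\[\kappa_j=(\bot\lo\bot^{j+1})\lo\bot^j\qquad(j\geq1).\]
The $\kappa_j$ are the \emph{constants}. A formula is \emph{standard} if it is
built by $\otimes$ and $\lo$ from terms, constants and $\e$. Note that
$\vdash\e$ and $\e,\e\vdash\e$ are provable.
\end{definition}

An \emph{ideal} of a commutative monoid $\M$ is a non-empty subset $U$ with
$\M U\subseteq U$.

\begin{lemma}\label{models}
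Every assignment of ideals of $\M$ to the terms and constants extends to an
assignment of ideals to all standard formulas, with
\[\val\e=\M,\quad\val{F\otimes G}=\val F\val G,\quad
\val{F\lo G}=\{m\in\M: m\val F\subseteq\val G\}.\]
If a sequent $F_1,\dots,F_n\vdash G$ of standard formulas is provable, then
$\val{F_1}\cdots\val{F_n}\subseteq\val G$, the empty product being $\{1\}$.
\end{lemma}
\begin{proof}
In any commutative monoid, with arbitrary subsets for the atoms, the clauses
for $\otimes$ and $\lo$ give the stated inclusion, by induction on proofs. We
enlarge $\M$ so that one value of $\bot$ yields the prescribed ideals $c_j$ of
all the $\kappa_j$.

Let $\M_j$ be a copy of $\M$ in which $c_j$ is collapsed to a point $0_j$. The
monoid $\M$ acts on $\M_j$ and fixes $0_j$. On the disjoint union
$\M'=\M\sqcup\M_1\sqcup\M_2\sqcup\cdots$, multiply by elements of $\M$ through
these actions, and let every product of an element of $\M_i$ with one of
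$\M_j$ be $0_{i+j}$. This is a commutative monoid, because a product with at
least two factors outside $\M$ is the point $0$ indexed by the sum of their
indices, however it is bracketed.

Put $\val\bot=\{0_1\}$. Computing in $\M'$, we find $\val\e=\M$,
$\val{\bot^j}=\{0_j\}$ and $\val{\bot\lo\bot^{j+1}}=\M_j$. Hence
$\val{\kappa_j}=\{m: m\M_j=\{0_j\}\}=c_j$. Finally, if $U,V$ are ideals of
$\M$, so is $UV$, and $\{m\in\M': mU\subseteq V\}$ is an ideal of $\M$
containing $V$.
\end{proof}

A standard formula is \emph{true} if its value is $\M$. Thus $F\lo G$ is true
if and only if $\val F\subseteq\val G$, a tensor is true if and only if its
factors are, and provable sequents preserve truth. A true factor does not
change the value of a tensor.

\begin{notation}
Our monoids will be free commutative, with generators of degree $0$ or $1$,
some of degree $1$. For a set $U$ of monomials of degree $d$, let $[U]_d$ be
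the ideal generated by $U$ and all monomials of degree greater than $d$.
Comparing degrees gives
\begin{equation}\label{graded}
[U]_d[V]_{d'}\subseteq[UV]_{d+d'},\qquad
[z]_1\lo[U]_d=[\{f: fz\in U\}]_{d-1},
\end{equation}
where in the second formula $z$ is a generator of degree $1$ and $d\geq1$.
\end{notation}

\section{A limit on all readings}\label{limit}
The next lemma is the consequence of the absence of closed loops~\cite{KM}
that we need. We include its short proof.

\begin{lemma}\label{loop}
Every atom that occurs in a proof of \rll\ with cuts occurs in its
end-sequent.
\end{lemma}
\begin{proof}
Expand the axioms so that they are atomic. As there is no weakening, every
atom of a proof occurs in one of its axioms. The principal and commutative
steps of cut elimination leave the axioms unchanged. The remaining step
removes an axiom $X\vdash X$ that is cut against another proof. That proof has
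$X$ in its end-sequent, so it has an axiom on $X$ of its own. Thus cut
elimination preserves the set of atoms, and the subformula property concludes.
\end{proof}

\begin{theorem}\label{bound}
\begin{itemize}
\item[(i)] If a reading admits weakening and proves $\Gamma\therefore\gamma$,
then every term that occurs in $\gamma^*$ occurs in $\Gamma$.
\item[(ii)] Under each convention on import, a sound reading of Aristotle's or
De Morgan's forms that admits weakening proves only analytic arguments.
\item[(iii)] Under each convention, no sound reading of these forms, with or
without weakening, proves all three of the valid arguments
\[\A{SX},\A{Sx}\therefore\A{SM}\qquad\A{PY},\A{Py}\therefore\A{Mp}\qquad
\A{Mp},\A{SM}\therefore\A{Sp}.\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Let $X$ occur in $\gamma^*$ and choose a sentence $\psi$ without $X$. Cut
$\Gamma^*\vdash\gamma^*$ against $\gamma^*,\psi^*\vdash\psi^*$. By
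lemma~\ref{loop}, $X$ occurs in $\Gamma^*$.

(ii) For each form $R$ and distinct $S,P,X$, the arguments
$R(S,P)\therefore R(X,P)$ and $R(S,P)\therefore R(S,X)$ are invalid. So in a
sound reading both terms of a sentence occur in its formula, and (i) applies.

(iii) Two cuts would give a proof that contains $\A{SM}^*$, and hence the atom
$M$, while its end-sequent does not contain $M$.
\end{proof}

\section{Existential import without a premise}\label{import}
Before the general construction we give a small example. Let $a,b,o$ be
distinct constants and put
\[\forall S=a\lo S,\qquad\exists S=(b\otimes(b\lo a))\lo S.\]
Then $\forall S\vdash\exists S$ is provable. These formulas will behave as the
generalized quantifiers ``every $S$'' and ``some $S$'' of~\cite{BC}. Read
Aristotle's forms as follows:
\begin{align*}
\A{SP}^*&=(\forall P\lo\forall S)\otimes(\exists S\lo\exists P),&
\A{Sp}^*&=\I{SP}^*\lo o,\\
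\I{SP}^*&=(\forall S\lo\exists P)\otimes(\forall P\lo\exists S),&
\I{Sp}^*&=\A{SP}^*\lo o.
\end{align*}

\begin{theorem}\label{small}
Adopt the convention that every term is non-empty. This reading is sound. It
proves $\A{SS}$ and $\I{SS}$ from no premises, the laws of conversion and
subalternation, and the twenty-four valid moods. In any sound reading that
proves these moods, each of the two terms occurs at least twice in each of the
four formulas.
\end{theorem}
\begin{proof}
The laws of identity and the conversion of $\I{SP}$ are immediate. Barbara and
Darii follow by composing implications. Darii and $\vdash\I{SS}^*$ give
$\A{SP}^*\vdash\I{SP}^*$. Contraposition with respect to $o$ then gives the
conversion and subalternation of $\A{Sp}$. It also gives Celarent and Ferio
from Darii, and Baroco and Bocardo from Barbara. The other moods reduce to
these six by conversion and subalternation.

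For soundness, let the terms denote non-empty subsets of a universe. Let $\M$
be generated, in degree $1$, by two symbols $z_1,z_2$ and all subsets $Y$ of
the universe. Put $\val a=[\{z_1,z_2\}]_1$, $\val b=[z_2]_1$,
$\val o=\M\setminus\{1\}$ and
\[\val S=[\{z_1Y: Y\supseteq S\}\cup\{z_2Y: Y\cap S\neq\emptyset\}]_2.\]
Since $S\neq\emptyset$ and $b\lo a$ is true, \eqref{graded} gives
\[\val{\forall S}=[\{Y: Y\supseteq S\}]_1,\qquad
\val{\exists S}=[\{Y: Y\cap S\neq\emptyset\}]_1.\]
Thus $\A{SP}^*$ is true exactly when $S\subseteq P$, and $\I{SP}^*$ exactly
when $S\cap P\neq\emptyset$. Also $F\lo o$ is true exactly when $F$ is not.
Soundness follows from lemma~\ref{models}.

For the last claim, count the positive minus the negative occurrences of each
term. Let $(a_1,a_2)$, $(e_1,e_2)$, $(i_1,i_2)$, $(o_1,o_2)$ be the counts of
$(S,P)$ in $\A{SP}^*$, $\A{Sp}^*$, $\I{SP}^*$, $\I{Sp}^*$. The two sides of a
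provable sequent have equal counts. Barbara gives $a_1+a_2=0$. Darapti gives
$2a_1=0$ and $i_1=i_2=a_2$. Felapton gives $e_1+a_1=0$, $o_1=a_2$ and
$o_2=e_2$. Fesapo gives $e_2+a_1=0$. So all counts vanish. By soundness each
term occurs, so it occurs at least twice.
\end{proof}

\section{A reading for every finite calculus}\label{general}
\begin{theorem}\label{main}
For every calculus there are a reading that admits weakening and an integer
$\nu\geq1$ with the following properties.
\begin{itemize}
\item[(i)] The reading proves every analytic argument
$\Gamma\therefore\gamma$ such that $\Gamma$ is non-empty, $\gamma$ is proper
and $\Gamma\Vdash_1\gamma$.
\item[(ii)] If the reading proves $\Gamma\therefore\gamma$, then this argument
is analytic, and the union of $\nu$ copies of $\Gamma$ splits into multisets
$\Delta_1,\dots,\Delta_\nu$ with $\Delta_i\Vdash_1\gamma$ for every $i$. In
particular $\Gamma\Vdash\gamma$.
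\end{itemize}
\end{theorem}

The proof is divided into four lemmas. Fix the calculus. Let $k\geq1$ bound
the arities of its forms and let $r\geq2$ bound the numbers of premises of its
rules. Its sentences will be called \emph{old}. The letter $\Delta$ ranges
over finite multisets of old sentences, whose union is written as a product.

\subsection{Steps}
The rules may introduce or repeat terms in their conclusions. We first replace
them by rules that do neither.

\begin{definition}
A \emph{new form} of arity $l\leq2k$ is a pair, up to renaming of terms, of an
old sentence $\psi$ and a list $V$ of $l$ distinct terms. Write $\psi_V$ for
this form applied to $V$. For a substitution $s$ put
\[\|\psi_Vs\|=\{\Delta:\Delta\Vdash_1\psi s'
\text{ for every substitution $s'$ that agrees with $s$ on }V\}.\]
There are finitely many new forms. We identify an old form $R$ with the new
form given by $R(V)$ and $V$. Then
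$\|\varphi\|=\{\Delta:\Delta\Vdash_1\varphi\}$ for old $\varphi$.

A \emph{step} is an analytic argument
$\varphi_1,\dots,\varphi_m\therefore\varphi$ over the new forms, with
$1\leq m\leq r$ and $\varphi$ proper, such that
$\|\varphi_1s\|\cdots\|\varphi_ms\|\subseteq\|\varphi s\|$ for every
substitution $s$. Up to renaming there are finitely many steps.
\end{definition}

\begin{lemma}\label{tree}
Under the hypotheses of theorem~\ref{main}(i), there is a tree of steps with
root $\gamma$ whose multiset of leaves is exactly $\Gamma$.
\end{lemma}
\begin{proof}
Allow also the inferences $\varphi,\psi\therefore\psi$, which do not change
$\Vdash_1$. Then $\gamma$ has a derivation whose assumptions are exactly
$\Gamma$. Call a node \emph{live} if an assumption lies at or above it. To
each live node, with sentence $\psi$, attach a list $V$ of distinct terms. At
an assumption, $V$ lists the terms of $\psi$. Otherwise let
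$\psi_1,\dots,\psi_m$ be the live nodes immediately above, with lists
$V_1,\dots,V_m$. Then $V$ lists those terms of the $V_i$ that occur in $\psi$
or in $\gamma$. Always $|V|\leq2k$.

At an assumption, $\psi\therefore\psi_V$ is a step. At any other live node, we
claim that $(\psi_1)_{V_1},\dots,(\psi_m)_{V_m}\therefore\psi_V$ is a step.
Let $\Delta_i\in\|(\psi_i)_{V_i}s\|$ and let $s'$ agree with $s$ on $V$. Let
$s''$ be $s'$ on the terms of $\psi$ and $s$ elsewhere. A term of $V_i$ that
occurs in $\psi$ is in $V$, so $s''$ agrees with $s$ on $V_i$. Hence
$\Delta_i\Vdash_1\psi_is''$. The premises of the inference that are not live
are derivable without assumptions, and so are their instances. Therefore
$\Delta_1\cdots\Delta_m\Vdash_1\psi s''=\psi s'$, as claimed.

A term of $\gamma$ is never removed from a list. Since the argument is
analytic, the list at the root consists of exactly the terms of $\gamma$.
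Since $\gamma$ is proper, it can be ordered so that $\gamma_V=\gamma$.
\end{proof}

\subsection{Optional formulas}
For a term or constant $F$ put $\widehat F=F\otimes(F\lo\e)$, which has the
same value as $F$. A formula is \emph{guarded} if it is built from such
formulas $\widehat F$ by $\otimes$ and $\lo$. The next lemma makes a guarded
formula optional. It adapts the construction of joins in~\cite{Lam,Pen}.

\begin{lemma}\label{optional}
For every guarded $\theta$ there is a standard formula $\theta^\circ$, with
the same terms and the same value in every model of lemma~\ref{models}, such
that $\theta^\circ\vdash\theta\otimes\e$ and $\theta^\circ\vdash\e$ are both
provable.
\end{lemma}
\begin{proof}
For each guarded $F$ we define multisets $Z^-_F,Z^+_F$ of subformulas of $F$
of the shape $\widehat H$, such that $F,Z^-_F\vdash\e$ and $\e,Z^+_F\vdash F$
are provable. For $F=\widehat H$ take $Z^-_F$ empty and $Z^+_F=\{F\}$. Then
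put
\[Z^\pm_{F\otimes G}=Z^\pm_F,Z^\pm_G\qquad\text{and}\qquad
Z^\pm_{F\lo G}=Z^\mp_F,Z^\pm_G.\]
The two sequents follow by induction, using $\vdash\e$ and $\e,\e\vdash\e$.

Let $J=(\e\otimes\bigotimes Z^-_\theta)\lo\e$. Then $\theta\vdash J$. Also
$\vdash J$, because $\widehat H\vdash\e$ for every $\widehat H$. So
$\theta^\circ=\theta\otimes(J\lo\e)$ has the two required sequents. It has the
value of $\theta$, because $J\lo\e$ is true.
\end{proof}

\subsection{Simulating a step}
Put $N=2kr$ and $\nu=N!$, and call $1,\dots,N$ \emph{registers}. We work in a
single model. The monoid $\M$ is freely generated by the old sentences, in
degree $0$, and by symbols $z_i$ and $(i,X)$ for all registers $i$ and terms
$X$, in degree $1$. Put
\[\val X=[\{z_i\cdot(i,X):1\leq i\leq N\}]_2.\]

\begin{notation}
Finitely many ideals $[U]_d$ are named below. To each of these ideals we
assign one constant $\kappa$ with that value, and we write $\ov U$ for
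$\widehat\kappa$. Put $X^{(i)}=\ov{z_i}\lo\widehat X$. By~\eqref{graded} its
value is $[(i,X)]_1$.

A partial map $g$ from registers to terms is identified with the monomial
$\prod_i(i,g(i))$. If its domain is $i_1<\dots<i_q$, put
\[g\Rightarrow F\ =\ g(i_1)^{(i_1)}\lo(\cdots\lo(g(i_q)^{(i_q)}\lo F)\cdots),\]
which is $F$ when $q=0$. If $U$ has degree $d\geq q$, then~\eqref{graded}
gives
\begin{equation}\label{divide}
\val{g\Rightarrow\ov U}=[\{f: fg\in U\}]_{d-q}.
\end{equation}
\end{notation}

\begin{definition}
Let $R$ be a new form of arity $l$ and let $\lambda$ be an injection of its
places into the registers. For a list $T$ of $l$ terms, let $T_\lambda$ be the
partial map $\lambda(j)\mapsto T_j$. Put
\[U_{R,\lambda}=\{\Delta\cdot T_\lambda: T\text{ arbitrary},\
\Delta\in\|R(T)\|\},\qquad
D_\lambda(R(T))\ =\ T_\lambda\Rightarrow\ov{U_{R,\lambda}}.\]
By~\eqref{divide}, $\val{D_\lambda(\varphi)}=[\,\|\varphi\|\,]_0$ for every
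sentence $\varphi$.
\end{definition}

Fix one representative of each step. For each term of its conclusion choose
one place of its premises that holds this term, and call it an \emph{anchor}.
A term is \emph{spare} if it fills some place of the premises that is not an
anchor. A \emph{layout} is an injection of the set of all places of the
premises into the registers. It gives an injection $\lambda_i$ for the $i$-th
premise and, through the anchors, an injection $\lambda$ for the conclusion.

The next lemma carries out a step by formulas that mention at most one term,
and only a spare one.

\begin{lemma}\label{instr}
Let a step $\varphi_1,\dots,\varphi_m\therefore\varphi$ have spare terms
$Y_1,\dots,Y_p$, and fix a layout. There are guarded formulas $\alpha,\omega$
without terms, and $\theta_1(X),\dots,\theta_p(X)$ with the single term $X$,
which are true for every term $X$, such that
\[D_{\lambda_1}(\varphi_1),\dots,D_{\lambda_m}(\varphi_m),\ \alpha,\
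\theta_1(Y_1),\dots,\theta_p(Y_p),\ \omega\ \vdash\ D_\lambda(\varphi)\]
is provable.
\end{lemma}
\begin{proof}
Let $R_i$ and $R$ be the forms of $\varphi_i$ and $\varphi$, and write
$U_i=U_{R_i,\lambda_i}$ and $U=U_{R,\lambda}$. Let $I_0$ be the set of
registers used, and let $g$ send each of them to the term in the corresponding
place. Put $F_t=g^{-1}(Y_t)$. Obtain $I_t$ from $I_{t-1}$ by removing the
registers of $F_t$ that are not anchors. Thus $I_p$ consists of the anchors.

For a map $h$ from $I_0$ to terms, let $\varphi_i[h]$ be $\varphi_i$ with its
places filled according to $h$. Let $W_t$ be the set of monomials
$\Delta\cdot h|_{I_t}$ such that $h$ is constant on each of $F_1,\dots,F_t$
and $\Delta\in\|\varphi_1[h]\|\cdots\|\varphi_m[h]\|$. Writing $X^F$ for the
map with constant value $X$ on a set $F$ of registers, put
\begin{gather*}
\alpha=(\ov{U_1}\otimes\dots\otimes\ov{U_m})\lo\ov{W_0},\qquad
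\omega=\ov{W_p}\lo\ov U,\\
\theta_t(X)=(X^{F_t}\Rightarrow\ov{W_{t-1}})\lo
(X^{F_t\cap I_t}\Rightarrow\ov{W_t}).
\end{gather*}

The formula $\alpha$ is true by~\eqref{graded}, since $W_0=U_1\cdots U_m$.

A term of the premises that is not spare fills only one place. So a map $h$
that is constant on each of $F_1,\dots,F_p$ equals $s\circ g$ for some
substitution $s$, and then $\varphi_i[h]=\varphi_is$. By the definition of a
step, $W_p\subseteq U$. Hence $\omega$ is true.

By~\eqref{divide}, the two sides of $\theta_t(X)$ have values $[\,\cdot\,]_d$
with the same $d=|I_{t-1}\setminus F_t|$. Suppose that
$f\cdot X^{F_t}=\Delta\cdot h|_{I_{t-1}}$, with $\Delta,h$ as in the
definition of $W_{t-1}$. Each register occurs at most once in this monomial,
so $h$ has the constant value $X$ on $F_t$. Therefore
$f\cdot X^{F_t\cap I_t}=\Delta\cdot h|_{I_t}\in W_t$, and $\theta_t(X)$ is
true.

It remains to prove the sequent. The formulas $D_{\lambda_i}(\varphi_i)$ and
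$\alpha$ give $g\Rightarrow\ov{W_0}$. Next,
\[g|_{I_{t-1}}\Rightarrow\ov{W_{t-1}},\ \theta_t(Y_t)\ \vdash\
g|_{I_t}\Rightarrow\ov{W_t}.\]
Indeed, assume the antecedents on the right. Feed those outside $F_t$ to the
first formula, apply $\theta_t(Y_t)$, and feed the anchor of $Y_t$, if there
is one, to the result. After $p$ rounds, $\omega$ gives
$g|_{I_p}\Rightarrow\ov U$, which is $D_\lambda(\varphi)$.
\end{proof}

\subsection{The reading}
An anchor must have the same register in its premise and in the conclusion,
although its place may change. For this reason a sentence is supplied under
all assignments of registers.

\begin{definition}\label{reading}
Put $D(\varphi)=\bigotimes_\sigma D_{\sigma\lambda}(\varphi)$, where $\sigma$
ranges over the $\nu$ permutations of the registers. Up to the order of the
factors, this does not depend on the injection $\lambda$.

For each representative step choose a layout, and apply lemma~\ref{instr} to
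its composites with all the permutations $\sigma$. List all the resulting
formulas, with repetitions. Let $K_0$ be the tensor of $\e$ and all the
$\alpha^\circ$ and $\omega^\circ$. Let $K(X)$ be the tensor of $\e$ and all
the $\theta_t(X)^\circ$. These are the \emph{stocks}.

Let $H$ bound the number of proper sentences with a given set of terms. For a
new form $R$ of arity $l$, take a proper sentence $\varphi$ of that form. Let
$w(R)$ be $H(l+1)$ plus the number of proper $\psi$, with the same set of
terms, such that $\varphi\therefore\psi$ is a step. Thus
$H(l+1)<w(R)\leq H(l+2)$. The reading is
\[R(T_1,\dots,T_l)^*=\e\otimes D(R(T_1,\dots,T_l))\otimes
K(T_1)\otimes\dots\otimes K(T_l)\otimes K_0^{\otimes w(R)}.\]
\end{definition}

By lemma~\ref{optional}, each stock is true, and it proves the tensor of $\e$
with any selection from its list of formulas, including the empty selection.

\begin{lemma}\label{steps}
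This reading proves every step.
\end{lemma}
\begin{proof}
Consider a representative $\varphi_1,\dots,\varphi_m\therefore\varphi$, with
forms $R_i,R$ of arities $l_i,l$. As $\varphi$ is proper and the step is
analytic, $\sum l_i\geq l$. If $m\geq2$, or if $m=1$ and $l_1>l$, then
$\sum w(R_i)>H(l+2)\geq w(R)$.

If $m=1$ and $l_1=l$, then $\varphi_1$ is proper and has the same terms as
$\varphi$. One-premise steps compose, so $w(R_1)>w(R)$ unless
$\varphi\therefore\varphi_1$ is also a step. In that case $w(R_1)=w(R)$ and
$\|\varphi_1s\|=\|\varphi s\|$ for all $s$. Then
$U_{R_1,\lambda_1}=U_{R,\lambda}$ for every layout, so $\varphi_1^*$ and
$\varphi^*$ differ only in the order of their factors, and we are done.

We may therefore assume that $\sum w(R_i)>w(R)$. Pass $w(R)$ copies of $K_0$
and the stocks of the anchors to the conclusion. At least one $K_0$ remains,
and at least one $K(Y)$ for each spare term $Y$. Select from these the
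formulas of lemma~\ref{instr} for the $\nu$ layouts of this step, and turn all
the other remaining stocks into $\e$. For each $\sigma$, lemma~\ref{instr}
turns the factors $D_{\sigma\lambda_i}(\varphi_i)$ into
$D_{\sigma\lambda}(\varphi)$. This uses each factor of each $D(\varphi_i)$
exactly once and produces $D(\varphi)$. All copies of $\e$ merge into the
factor $\e$ of $\varphi^*$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{main}]
Restrict the reading of definition~\ref{reading} to the old forms. Point (i)
follows from lemmas~\ref{tree} and~\ref{steps} by cut. In particular the
reading proves $\varphi,\psi\therefore\psi$ for proper $\psi$, and so for
every $\psi$ by substitution.

Suppose that it proves $\Gamma\therefore\gamma$. Every term of $\gamma$ occurs
in $\gamma^*$, so the argument is analytic by theorem~\ref{bound}(i). As the
stocks are true, $\val{\varphi^*}=([\,\|\varphi\|\,]_0)^\nu$. For old
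$\varphi$ this ideal contains the monomial $\varphi^\nu$, since
$\varphi\Vdash_1\varphi$. By lemma~\ref{models},
$\Gamma^\nu\in([\,\|\gamma\|\,]_0)^\nu$. The monomial $\Gamma^\nu$ has degree
$0$, and the elements of degree $0$ of $[\,\|\gamma\|\,]_0$ are those of
$\|\gamma\|$. So $\Gamma^\nu$ is a product of $\nu$ elements of $\|\gamma\|$,
which is (ii).
\end{proof}

\begin{corollary}\label{moods}
Over any finite set of binary forms, every set of moods is exactly the set of
moods proved by some reading.
\end{corollary}
\begin{proof}
Take the given moods as the rules of a calculus. Its reading proves them, by
theorem~\ref{main}(i). Suppose that it proves a mood
$\varphi_1,\varphi_2\therefore\gamma$, and take $\Delta_1,\dots,\Delta_\nu$ as
in theorem~\ref{main}(ii). Regard a sentence as an undirected edge between its
terms. By induction, the assumptions of any derivation connect the two terms
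of its root. So each $\Delta_i$ contains both $\varphi_1$ and $\varphi_2$, and
hence exactly one copy of each. A derivation with just these two assumptions
is a single instance of a rule. The substitution fixes $S$ and $P$, and the
first premise of the instance contains $P$, so it is $\varphi_1$. Thus the
substitution fixes $M$ too, and the mood is one of the rules.
\end{proof}

\section{Application to De Morgan's syllogistics}\label{demorgan}
To apply theorem~\ref{main} we need a calculus that derives every valid
argument without reusing premises. The next lemma provides the order in which
to use them. A much finer description of minimally unsatisfiable sets of
two-literal clauses is given by Abbasizanjani and Kullmann~\cite{AK}. We prove
directly the little that we need.

\begin{lemma}\label{width}
Every finite unsatisfiable set of non-tautological clauses with one or two
literals has an unsatisfiable subset $C_1,\dots,C_n$ such that, for each $i$,
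at most seven variables occur both in $C_1,\dots,C_i$ and in
$C_{i+1},\dots,C_n$.
\end{lemma}
\begin{proof}
The implication digraph has the arcs $\neg x\to y$ and $\neg y\to x$ for each
clause $x\vee y$, where possibly $x=y$. By~\cite{APT}, unsatisfiability means
that some strongly connected component contains a literal and its negation. In
this component take a shortest path between complementary literals,
$\neg u=x_0\to x_1\to\dots\to x_q=u$. By minimality $x_0,\dots,x_{q-1}$ have
distinct variables. Regard clauses as edges or loops on the variables. The
clauses of the path then form a cycle $Z$, and they entail $u$.

Make $u$ true. While no clause is false, choose a clause with one unassigned
literal and no other literal that is not false, and make that literal true.
Always prefer a clause of $Z$. Since there is a path from $u$ to $\neg u$, the
process ends with a false clause. Order the variables by time of assignment.
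Put the unassigned variables of $Z$ last, each adjacent in $Z$ to an earlier
variable.

Every initial segment of this order meets $Z$ in at most two arcs of the
cycle. Indeed, when no clause of $Z$ is false or can be chosen, the false
$x_j$ form an initial part of $x_0,\dots,x_q$ and the true ones a final part.
Together they form one arc. A clause outside $Z$ is chosen only at such a
moment, and it starts at most one more arc. Every other variable is added next
to an existing arc.

From the variables of the false clause, trace back the clauses that caused
their assignment. Together with the false clause, and apart from loops, these
lie on two paths that increase in our order: the false clause extends the path
that ends at its earlier variable. These clauses refute $u$, so together with
$Z$ they form an unsatisfiable set. At most $4+2=6$ of its clauses join any
initial segment to its complement.

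List this set in order of the last variable of each clause, and let $v$ be the
last variable of $C_i$. A variable other than $v$ that occurs both up to $C_i$
and after it precedes $v$, and lies in a clause whose last variable is $v$ or
later. There are at most six such variables.
\end{proof}

\begin{theorem}\label{optimal}
Fix one of the three conventions on import. There is a sound reading of
De Morgan's forms, admitting weakening, such that for every $\Gamma$ and every
proper $\gamma$,
\[\Gamma^*\vdash\gamma^*\text{ is provable in }\rll\iff
\Gamma\therefore\gamma\text{ is valid and analytic.}\]
It proves every argument with proper conclusion that is proved by any sound
reading admitting weakening.
\end{theorem}
\begin{proof}
For each Boolean function $b$ of at most eleven arguments introduce two forms,
$\mathsf{all}\,b$ and $\mathsf{some}\,b$. They say that every individual, or
some individual, satisfies the given Boolean combination of terms. One may
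think of them as Venn diagrams with at most eleven curves. De Morgan's forms
are among them. Take as rules all valid arguments with at most two premises
over these forms, up to renaming. Everything derivable is valid. By
theorems~\ref{main} and~\ref{bound}(ii), it suffices to show that
$\Gamma\Vdash_1\gamma$ for every valid argument $\Gamma\therefore\gamma$ in
De Morgan's forms.

Let $\mathcal U$ be the set of non-tautological clauses asserted by the
universal premises. Let $\mathcal E$ consist of the particular premises, of
$\mathsf{some}\,\top$, and of the sentences of import that the convention
prescribes for the terms of the argument. The last two kinds are derivable
without assumptions. We claim that $\mathcal U\wedge G$ is unsatisfiable for
some $G$ of the following kinds:
\begin{itemize}
\item[-] if $\gamma=\mathsf{all}\,c$: either $G=\neg c$, or $G=b$ with
$\mathsf{some}\,b\in\mathcal E$;
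\item[-] if $\gamma=\mathsf{some}\,c$: $G=b\wedge\neg c$ with
$\mathsf{some}\,b\in\mathcal E$.
\end{itemize}
Otherwise, take as individuals one satisfying valuation of
$\mathcal U\wedge G$ for each such $G$. Give each term outside the argument
the extension of a term inside it. This model respects the convention,
satisfies $\Gamma$ and falsifies $\gamma$, which is impossible.

Such a $G$ is a conjunction of clauses with at most two literals, on a set $Y$
of at most four terms. Apply lemma~\ref{width} to $\mathcal U$ together with
the non-tautological clauses of $G$. Keep in the resulting list only the
clauses of $\mathcal U$, say $C_1,\dots,C_n$. Let $B_i$ consist of $Y$ and the
terms common to $C_1,\dots,C_i$ and $C_{i+1},\dots,C_n$, so that
$|B_i|\leq11$. Let $b_i$ be the Boolean function of $B_i$ obtained from
$C_1\wedge\dots\wedge C_i$ by quantifying the other variables existentially.

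We have $b_0=\top$. Moreover $b_{i-1}\wedge C_i$ entails $b_i$, because the
variables quantified in $b_{i-1}$ occur neither in $C_i$ nor in $B_i$. So
$\mathsf{all}\,b_n$ is derived by using the premises for $C_1,\dots,C_n$ once
each. Finally $b_n\wedge G$ is unsatisfiable. Hence $\gamma$ follows by one
rule from $\mathsf{all}\,b_n$ and at most one member of $\mathcal E$.
\end{proof}

\section{Syllogisms with reusable premises}\label{reuse}
In De Morgan's syllogistic the reuse of premises could be avoided by means of
auxiliary forms. We now show that in general $\Vdash_1$ cannot be replaced by
$\Vdash$ in theorem~\ref{main}. We use the following result of Raz and
Spieker~\cite{RS} on nondeterministic communication complexity.

\begin{theorem}[Raz and Spieker]\label{rs}
Let $\mathcal H_n$ be the set of pairs $(\alpha,\beta)$ of permutations of
$\{1,\dots,n\}$ such that $\beta\alpha$ is an $n$-cycle. If $\mathcal H_n$ is
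a union of $t$ sets of the form $\mathcal A\times\mathcal B$, then
$\log t=\Omega(n\log\log n)$.
\end{theorem}

We also need interpolation with a bound on size, see Roorda~\cite{Roo}. For
this, add the unit $\mathbf1$ with its usual rules. By cut elimination the
extension is conservative.

\begin{lemma}\label{interp}
Let $\Delta,\Gamma\vdash H$ have a cut-free proof in \rll\ with $q$ axioms,
all atomic. There is a formula $J$ with $q$ occurrences of atoms or
$\mathbf1$, such that $\Delta\vdash J$ and $J,\Gamma\vdash H$ are provable,
and each atom of $J$ occurs both in $\Delta$ and in $\Gamma,H$.
\end{lemma}
\begin{proof}
By induction on the proof, for all partitions of the antecedent. For
$X\vdash X$ take $X$ if the antecedent is in $\Delta$, and $\mathbf1$
otherwise. A rule with one premise keeps $J$. For a rule with two premises
take $J_1\otimes J_2$, except when it introduces $F\lo G$ in $\Delta$. In that
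case its premises are $\Delta_1,\Gamma_1\vdash F$ and
$\Delta_2,G,\Gamma_2\vdash H$. Take $J_1$ for the part $\Gamma_1$ of the
first, $J_2$ for the part $\Delta_2,G$ of the second, and $J=J_1\lo J_2$.
\end{proof}

\begin{theorem}\label{noreuse}
There is a calculus, consisting of finitely many first-figure moods
$R'(M,P),R(S,M)\therefore R''(S,P)$, with the following property. No reading
proves, among the analytic arguments $\Gamma\therefore\gamma$ with proper
conclusion, exactly those with $\Gamma\Vdash\gamma$.
\end{theorem}
\begin{proof}
Consider the context-free grammar with terminals $d,u,d',u',f,f_1,g,v$ and
productions
\begin{gather*}
\mathsf X\to du'\mid d\,\mathsf X\,u',\qquad
\mathsf Y\to d'u\mid d'\,\mathsf Y\,u,\qquad
\mathsf T\to f\,\mathsf X\,g\,\mathsf Y,\\
\mathsf W\to\mathsf T\,v\mid\mathsf T\,\mathsf W\,u,\qquad
\mathsf Z\to f_1\,\mathsf X\,g\,\mathsf Y\,\mathsf W.
\end{gather*}
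Split the productions into binary ones by adding nonterminals. Regard every
symbol as a binary form, and a production $R''\to RR'$ as the mood in the
statement. Premises with terminal forms make up a labelled digraph. A sentence
$R(A,B)$ is derivable from them exactly when some walk from $A$ to $B$ spells
a word generated by $R$.

For $n\geq2$ take terms $A_0,\dots,A_n$ and $B_0,\dots,B_n$, all distinct
except that $A_0=B_0$. For permutations $\alpha,\beta$ of $\{1,\dots,n\}$
consider the following premises, where $1\leq i\leq n$:
\begin{align*}
\Gamma_\alpha:&\quad u(A_{i-1},A_i),\ d(A_i,A_{i-1}),\ v(A_1,A_2),\\
&\quad f_1(A_1,A_{\alpha(1)}),\ f(A_i,A_{\alpha(i)})\text{ for }i\neq1;\\
\Delta_\beta:&\quad u'(B_{i-1},B_i),\ d'(B_i,B_{i-1}),\ g(B_i,B_{\beta(i)}).
\end{align*}
Put $\pi=\beta\alpha$. The walks for $\mathsf X$ lead exactly from $A_i$ to
$B_i$, and those for $\mathsf Y$ from $B_i$ to $A_i$, for $i\geq1$. So the
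walks for $\mathsf T$ lead exactly from $A_i$ to $A_{\pi(i)}$, for $i\geq2$.
The words of $\mathsf Z$ have the shape
$f_1\mathsf Xg\mathsf Y\,\mathsf T^jvu^{j-1}$ with $j\geq1$. A walk of this
shape from $A_1$ exists exactly when $\pi(1),\dots,\pi^j(1)$ differ from $1$
and $\pi^{j+1}(1)=1$. It then ends at $A_{j+1}$. Hence, with
$\gamma=\mathsf Z(A_1,A_n)$,
\[\Delta_\beta,\Gamma_\alpha\Vdash\gamma\iff(\alpha,\beta)\in\mathcal H_n.\]

All these arguments are analytic and have a proper conclusion. Suppose that a
reading proves exactly the derivable ones. For a formula $J$ put
\[\mathcal R_J=\{\alpha: J,\Gamma_\alpha^*\vdash\gamma^*\text{ is provable}\}
\times\{\beta:\Delta_\beta^*\vdash J\text{ is provable}\}.\]
By cut, $\mathcal R_J\subseteq\mathcal H_n$. Conversely, let
$(\alpha,\beta)\in\mathcal H_n$. The sequent
$\Delta_\beta^*,\Gamma_\alpha^*\vdash\gamma^*$ has $O(n)$ occurrences of
atoms, so a cut-free proof of it has $O(n)$ axioms. By lemma~\ref{interp},
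$(\alpha,\beta)\in\mathcal R_J$ for some $J$ of size $O(n)$ built from $\bot$,
$A_0$ and $\mathbf1$. There are only $2^{O(n)}$ such formulas. For large $n$
this contradicts theorem~\ref{rs}.
\end{proof}

\section{Conclusions and further work}
The reading of~\cite{P13} can be improved without changing the logic.
Existential import can be built in with four occurrences of terms per formula,
and not with fewer. For proper conclusions, a single sound reading reaches all
valid analytic arguments of De Morgan's syllogistic, and no sound reading with
weakening goes further. Validity in full is out of reach of every reading. So
is derivability with reusable premises, for a suitable finite set of moods.

Three questions remain. We have not determined which analytic arguments with
improper conclusions, such as $\A{SP}\therefore\A{SS}$, can be added to
theorem~\ref{optimal}. We do not know whether one can always take $\nu=1$ in
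theorem~\ref{main}. Finally, the formulas of definition~\ref{reading} are very
large, although their size does not depend on the argument. It would be
interesting to find a reading with the property of theorem~\ref{optimal} that
is as transparent as the one of section~\ref{import}.

\end{document}
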